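# MULTIVARIATE TAIL ESTIMATION BY SEQUENTIAL TESTING: SHARP CONDITIONS FOR CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of observations entering the rank estimator of a tail measure can be chosen by the sequential test of Nguyen and Samorodnitsky, whose critical values are set by a sequence $\lambda_n$. Consistency was known under second order regular variation and a polynomial bound on $\lambda_n$. For i.i.d. data we prove that the estimator is weakly consistent for all regularly varying laws if and only if $\lambda_n\to\infty$ and $\lambda_n/n\to0$. Sufficiency needs only the existence of a stable tail dependence function. If $\lambda_n/(\log\log n)^4$ and $\lambda_n\log\log n/n$ have limits in $[0,\infty]$, the estimator is strongly consistent for all regularly varying laws exactly when the first limit is at least $1/4$ and the second is $0$. For continuous, second order regularly varying margins we also describe the phase transition in the selected number of observations.

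*Mathematics Subject Classification.* Primary 62G32, 60G70.

*Key words and phrases.* tail measure, spectral measure, threshold selection, sequential testing, strong consistency.

## 1. Introduction

Large losses on related assets often arrive together, and conditional risk measures such as CoVaR are designed to reflect this. Evaluating them requires an estimate of the tail measure of the losses, and therefore a decision on how many observations to treat as extreme.

When this number $k$ is fixed in advance, the theory is well developed; see de Haan and Resnick (1993), Resnick (2007) and Einmahl et al. (2012). Nguyen and Samorodnitsky (2013) let the data choose $k$. They test each margin for a Pareto tail at $k=1,2,\dots$ and stop at the first rejection, with critical values set by a sequence $\lambda_n$. Their main theorem gives consistency in probability when the margins are second order regularly varying and $\lambda_n$ grows more slowly than a power of $n$ determined by the unknown second order exponents. They ask what happens when either assumption fails, and point to an apparent phase transition.

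We answer these questions for the same procedure and i.i.d. data. Neither assumption is needed for consistency. We find the exact range of $\lambda_n$ that gives weak consistency for all regularly varying laws, and both ends of the range that gives strong consistency. The main tool is a bound on the stopping time that holds for every distribution and every sample size. Under second order assumptions on continuous margins we identify the phase transition. With further smoothness and bias conditions we also obtain the limit law of the estimator in each phase.

Section 2 states the assumptions and Section 3 recalls the estimator. The consistency theorem is in Section 4, and the phase transition is treated in Section 5. The proofs are in the appendices.

## 2. Regular variation and tail dependence

Let $Z,Z_1,Z_2,\dots$ be i.i.d. vectors in $[0,\infty)^d$, $d\ge2$, with marginal distribution functions $F_j$, and put $\mathbb E=[0,\infty]^d\setminus\{0\}$. We call $Z$ *regularly varying* if there are functions $b_j(t)\to\infty$ and constants $\alpha_j,c_j>0$ such that, as $t\to\infty$,

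$$
tP\big(Z^{(j)}>b_j(t)x\big)\to c_jx^{-\alpha_j}\quad(x>0),\qquad tP\big((Z^{(j)}/b_j(t))_{j\le d}\in\cdot\big)\xrightarrow{v}\nu \tag{2.1}
$$

for a Radon measure $\nu$ on $\mathbb E$.

Let $u_j=(1/(1-F_j))^{\leftarrow}$, with $u_j(\infty)=\infty$, and let $\mathbf e_j$ be the coordinate vectors. Condition (2.1) implies the existence of the *stable tail dependence function*

$$
\ell(x)=\lim_{s\downarrow0}s^{-1}P\big(Z^{(j)}>u_j(1/(sx_j))\text{ for some }j\big),\quad x\in[0,\infty)^d,\qquad \ell(\mathbf e_j)=1. \tag{2.2}
$$

Condition (2.2) is much weaker than (2.1): for continuous margins it restricts only the copula. The function $\ell$ is continuous and homogeneous of order 1. It determines the standardized tail measure $\nu_*$ through

$$
\nu_*(A_x)=\ell(x),\qquad A_x=\{y\in\mathbb E:\ y_j>1/x_j\text{ for some }j\}.
$$

The spectral measure $S_*$ is the law of $y/\|y\|_\infty$ under the normalized restriction of $\nu_*$ to $\{\|y\|_\infty>1\}$. See Resnick (2007) and de Haan and Ferreira (2006) for these facts.

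The $j$th margin is *second order regularly varying* if, for all $x>0$,

$$
\lim_{z\to\infty}\frac{u_j(zx)/u_j(z)-x^{1/\alpha_j}}{G_j(z)}=x^{1/\alpha_j}\,\frac{x^{\rho_j}-1}{\rho_j}, \tag{2.3}
$$

where $\rho_j<0$, $G_j$ has constant sign and $|G_j|$ is regularly varying with exponent $\rho_j$. We assume (2.3) only in Section 5.

## 3. The rank estimator of the tail measure

With the ranks $r_i^{(j)}=\#\{m\le n:Z_m^{(j)}\ge Z_i^{(j)}\}$, define

$$
\hat\nu_{k,n}=\frac1k\sum_{i=1}^n\delta_{(k/r_i^{(j)})_{j\le d}},\qquad 
\hat\ell_{k,n}(x)=\hat\nu_{k,n}(A_x)=\frac1k\#\{i:\ r_i^{(j)}<kx_j\text{ for some }j\}.
$$

The estimator $\hat S_{k,n}$ is obtained from $\hat\nu_{k,n}$ as $S_*$ is from $\nu_*$. Vague convergence of $\hat\nu_{k,n}$ to $\nu_*$ is equivalent to pointwise convergence of $\hat\ell_{k,n}$ to $\ell$ (Resnick (2007), Lemma 6.1). By monotonicity, it suffices to check this on a countable dense set, and the convergence is then uniform on bounded sets.

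For deterministic $k$, convergence in probability holds when $k\to\infty$ and $k/n\to0$. Almost sure convergence holds when also $k/\log\log n\to\infty$; see Qi (1997), and Deheuvels et al. (1988) for the Hill estimator.

## 4. The choice of $k$

Most rigorous results on data-driven choices of $k$ concern the univariate tail index; see Drees and Kaufmann (1998), Boucheron and Thomas (2015) and Lederer et al. (2025). Bhattacharya et al. (2020) prove weak consistency of the minimum distance rule without a second order condition. Like them, we have to show that the selected $k$ is an intermediate sequence. For tail dependence, Bladt (2026) proves consistency of a sequential rule whose candidate values are confined to an intermediate range beforehand. The rule of Nguyen and Samorodnitsky (2012, 2013) searches over all $k$, and is defined as follows.

Let $Y_{(1)}\ge\dots\ge Y_{(n)}$ be the ordered logarithms of a nonnegative sample. For $1\le k<n$ set

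$$
H_k=\frac1k\sum_{i=1}^k(Y_{(i)}-Y_{(k+1)}),\qquad 
T_k=\frac k2\left(\frac{k^{-1}\sum_{i=1}^k(Y_{(i)}-Y_{(k+1)})^2}{H_k^2}-2\right).
$$

Thus $T_k=\sqrt k\,Q_{k,n}$, where $Q_{k,n}$ is the exponentiality statistic of those papers. When the fraction is undefined we give it the value 1; this does not occur for continuous distributions. Put

$$
N(\lambda)=\min\{k<n:\ |T_k|\ge\sqrt\lambda\},
$$

with $N(\lambda)=n$ if there is no such $k$.

Given positive sequences $\lambda_n^{(j)}$, let $N_n^{(j)}$ be $N(\lambda_n^{(j)})$ computed from the $j$th coordinates. The constants $\omega_j^2$ of the original formulation are absorbed into $\lambda_n^{(j)}$. Write

$$
N_n=\min_jN_n^{(j)},\qquad \lambda_n=\min_j\lambda_n^{(j)},\qquad L_n=\log\log n .
$$

Theorem 1 of Nguyen and Samorodnitsky (2013) states that $\hat\nu_{N_n,n}\to\nu_*$ in probability if (2.1) and (2.3) hold, $\lambda_n^{(j)}\uparrow\infty$, and

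$$
\lambda_n^{(j)}=o\big(n^{2|\rho_j|/(1+2|\rho_j|)}\big),\qquad j=1,\dots,d. \tag{4.1}
$$

Our main result is the following.

**Theorem 1.** *(i) Assume (2.2). For all $K,\varepsilon>0$ there are $c,C>0$, depending only on $K$, $\varepsilon$ and the law of $Z$, such that*

$$
P\Big(\sup_{x\in[0,K]^d}|\hat\ell_{N_n,n}(x)-\ell(x)|>\varepsilon\Big)\le C\big(e^{-c\lambda_n^{1/4}}+e^{-cn/\lambda_n}\big). \tag{4.2}
$$

*In particular, $\hat\nu_{N_n,n}\to\nu_*$ vaguely in probability if*

$$
\lambda_n\to\infty\quad\text{and}\quad\lambda_n/n\to0. \tag{4.3}
$$

*If (4.3) fails, this convergence fails for some law satisfying (2.1).*

*(ii) Assume (2.1). Then $\hat\nu_{N_n,n}\to\nu_*$ vaguely almost surely if*

$$
\liminf_{n\to\infty}\lambda_n/L_n^4\ge\tfrac14\quad\text{and}\quad\lambda_nL_n/n\to0. \tag{4.4}
$$

*The same conclusion holds under (2.2) alone if $\lambda_n/L_n^4\to\infty$ and $\lambda_nL_n/n\to0$.*

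*(iii) If $\limsup\lambda_n/L_n^4<1/4$, or if $\liminf\lambda_nL_n/n>0$, then there is a law satisfying (2.1) under which, with probability one, $\hat\nu_{N_n,n}$ does not converge to $\nu_*$.*

*Proof.* See Appendix B.

Thus, when the two ratios in (4.4) have limits in $[0,\infty]$, condition (4.4) is necessary and sufficient for strong consistency over all regularly varying laws.

The cone $\{\|y\|_\infty>1,\ y/\|y\|_\infty\in D\}$ is relatively compact in $\mathbb E$, and its boundary is $\nu_*$-null whenever $S_*(\partial D)=0$. This gives the corresponding statement for the spectral measure.

**Corollary 2.** *Under (2.2) and (4.3), $\hat S_{N_n,n}\to S_*$ weakly in probability. Under either set of assumptions in Theorem 1(ii), the convergence is almost sure.*

For example, Nguyen and Samorodnitsky (2013) recommend taking $\lambda_n^{(j)}$ to be a multiple of $(\log n)^2$. This choice is strongly consistent for every law satisfying (2.2), whether or not its margins are heavy tailed.

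The reason that no marginal assumption is needed in part (i) is the next result.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for an i.i.d. sample of any size $n$ from any distribution on $[0,\infty)$, and all $\lambda\ge1$ and $k>0$,*

$$
N(\lambda)\ge\min\{n,(4\lambda)^{1/4}\},\qquad P(N(\lambda)>k)\le Ce^{-ck/\lambda}.
$$

*Proof.* See Appendix A.

A single moment test says little about a sample. We show that passing all the tests up to $k$ forces the exceedance counts to lie within $O(\sqrt\lambda)$ of a Pareto curve. For $k$ much larger than $\lambda$, random counts are unlikely to be this regular, whatever their distribution.

## 5. The phase transition

We now determine how $N_n$ and the estimator behave with or without (4.1). Let $\mathbb W$ be a centered Gaussian random measure with control measure $\nu_*$, and put

$$
\phi(x)=x^2-4x+2,\qquad \psi(v)=\tfrac12\phi(\log v)1(v>1),\qquad W_j(t)=\int\psi(ty_j)\,\mathbb W(dy).
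$$

Each $W_j$ is a standard Brownian motion, as the proof will show. When each $\partial_j\ell$ exists and is continuous on $\{x_j>0\}$, let

$$
B(x)=\mathbb W(A_x)-\sum_{j:\,x_j>0}\partial_j\ell(x)\,\mathbb W(A_{x_j\mathbf e_j}).
$$

This process has a continuous version. It is the limit for deterministic $k$ in Theorem 4.6 of Einmahl et al. (2012).

**Theorem 4.** *Assume (2.1), and let all margins be continuous and satisfy (2.3). Let $m_n\to\infty$ be integers with $m_n/n\to0$ such that, for each $j$,*

$$
\sqrt{\frac{m_n}{\lambda_n^{(j)}}}\to\sigma_j,\qquad 
\frac{\alpha_j\rho_j}{(1-\rho_j)^2}\,\frac{m_nG_j(n/m_n)}{\sqrt{\lambda_n^{(j)}}}\to\beta_j, \tag{5.1}
$$

*where the $2d$ limits are finite and not all zero. Then*

$$
N_n/m_n\Rightarrow\tau=\inf\big\{t>0:\ \max_j|\sigma_jW_j(t)+\beta_jt^{1-\rho_j}|\ge1\big\}.
$$

*Suppose in addition that each $\partial_j\ell$ exists and is continuous on $\{x_j>0\}$, and that the error in (2.2) at $s=m_n/n$ is $o(m_n^{-1/2})$ uniformly on bounded sets. Then, jointly with the above and in the topology of uniform convergence on bounded sets,*

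$$
\sqrt{N_n}\,\big(\hat\ell_{N_n,n}(\cdot)-\ell(\cdot)\big)\Rightarrow\tau^{-1/2}B(\tau\,\cdot).
$$

*Proof.* See Appendix C.

Under (4.3), condition (5.1) can always be met along subsequences. Take the least $m_n$ at which

$$
\max_j\big(\sqrt m+m|G_j(n/m)|\big)\big/\sqrt{\lambda_n^{(j)}}
$$

reaches 1. Then $m_n\to\infty$ and $m_n\le\lceil\lambda_n\rceil$. By regular variation the maximum at $m_n$ tends to 1, so every subsequence has a further subsequence satisfying (5.1).

**Example 5.1.** Take identical continuous margins with $G(z)\sim g_0z^\rho$, $g_0\ne0$, and a common $\lambda_n$ satisfying (4.3). Put $\lambda_n^*=n^{2|\rho|/(1+2|\rho|)}$.

(a) If $\lambda_n/\lambda_n^*\to0$, then $N_n/\lambda_n$ converges in law to the first time some $|W_j|$ reaches 1. For a single margin this is the limit found by Nguyen and Samorodnitsky (2012).

(b) If $\lambda_n/\lambda_n^*\to\theta\in(0,\infty)$, the same holds with $W_j(t)$ replaced by
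$$
W_j(t)+\alpha\rho(1-\rho)^{-2}g_0\,\theta^{1/2-\rho}\,t^{1-\rho}.
$$

(c) If $\lambda_n/\lambda_n^*\to\infty$, then $N_n/m_n\to1$ in probability, where
$$
m_n\sim\Big(\frac{(1-\rho)^2}{\alpha|\rho g_0|}\sqrt{\lambda_n}\,n^{|\rho|}\Big)^{1/(1+|\rho|)}=o(\lambda_n).
$$

In case (c) the bias stops the test, as it does for the rule of Drees and Kaufmann (1998). Under the additional assumptions of Theorem 4 the limit of the estimator is then $B$ itself. Consistency holds in all three cases.

## Appendix A. Proof of Theorem 3

Constants in this appendix are absolute. Let $Y_1,\dots,Y_n$ be the logarithms of the observations, and $M(y)=M_n(y)=\#\{i\le n:Y_i>y\}$.

The fraction defining $T_k$ lies in $[1,k]$, so

$$
T_k\ge-k/2,\qquad |T_k|\le k^2/2. \tag{A.1}
$$

This proves the lower bound on $N(\lambda)$.

We next record three identities, valid when the order statistics involved are finite. Let $v_i$ be the variance, with divisor $i$, of $Y_{(1)},\dots,Y_{(i)}$. The definition of $T_i$ (for $H_i>0$) and the updating formula of Welford (1962) give

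$$
v_i=(1+2T_i/i)H_i^2,\qquad (i+1)v_{i+1}=iv_i+\frac i{i+1}H_i^2. \tag{A.2}
$$

Put $S_l=lH_l$ and $S_0=0$, so that $S_l-S_{l-1}=l(Y_{(l)}-Y_{(l+1)})\ge0$. For $\gamma>0$ and $D_l=S_l-l\gamma$, summation by parts gives

$$
Y_{(i)}-Y_{(k+1)}=\gamma\sum_{l=i}^k\frac1l+\frac{D_k}k-\frac{D_{i-1}}i+\sum_{l=i}^{k-1}\frac{D_l}{l(l+1)} .
$$

Hence

$$
\big|Y_{(i)}-Y_{(k+1)}-\gamma\log(k/i)\big|\le\frac{\gamma+2\max_{l\le k}|D_l|}{i},\qquad 1\le i\le k. \tag{A.3}
$$

For real $k>0$ and $b\ge1$, let $\mathcal P_n(k,b)$ be the event that, for some $\mu\in\mathbb R$ and $\gamma>0$,

$$
\sup_{x\ge0}|M_n(\mu+\gamma x)-ke^{-x}|\le b .
$$

Increasing $\mu$ shows that $\mathcal P_n(k,b)\subset\mathcal P_n(k',b)$ for $k'\le k$.

**Lemma A.1.** *There is $C_1\ge1$ such that, if $a\ge1$, $k$ is an integer and $4a\le k<N(a^2)$, then $\mathcal P_n(k,C_1a)$ occurs.*

*Proof.* For $4a\le i\le k$ we have $|T_i|<a\le i/4$. So the convention for undefined fractions is not in force, and $0<H_i<\infty$. By (A.2), for $4a\le i<k$,

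$$
\Big|\frac{v_{i+1}}{v_i}-1\Big|=\frac{|i+2(i+1)T_i|}{(i+1)^2(i+2T_i)}\le\frac{6a}{i(i+1)}\le\frac12 .
$$

Use $|\log(1+z)|\le2|z|$ for $|z|\le1/2$ and sum. For $4a\le i\le k$ this gives $|\log(v_k/v_i)|\le12a/i$. Also $|\log(v_i/H_i^2)|\le4a/i$, by (A.2). Therefore $|\log(H_i/H_k)|\le10a/i$, and so

$$
|S_i-iH_k|\le CaH_k .
$$

Since $S_i$ is nonnegative and nondecreasing, this bound extends to all $i\le k$ with a larger $C$.

Put $w_i=k\exp\{-(Y_{(i)}-Y_{(k+1)})/H_k\}$. By (A.3) with $\gamma=H_k$, we have $|\log(w_i/i)|\le Ca/i$. Thus $|w_i-i|\le Ca$ for $a\le i\le k$, and then for all $i\le k$ because $w_i$ is positive and nondecreasing. Finally, for $x\ge0$,

$$
M(Y_{(k+1)}+H_kx)=\#\{i\le k:\ w_i<ke^{-x}\},
$$

which differs from $ke^{-x}$ by at most $Ca+1$. ∎

**Lemma A.2.** *For every distribution, $\mathcal P_n(k,b)$ is contained in an event of probability at most $Ce^{-ck/b^2}$.*

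*Proof.* We may assume $k\ge C_2b^2$, where $C_2$ is a large constant to be fixed last. Let $p=\lfloor k/4\rfloor$. On $\mathcal P_n(k,b)$ we have $n\ge k-b>2p$, and for $i\in\{p,2p\}$,

$$
M\Big(\mu+\gamma\log\frac k{i+b}\Big)\ge i>M\Big(\mu+\gamma\log\frac k{i-2b}\Big).
$$

So $Y_{(i)}=\mu+\gamma\{\log(k/i)+O(b/k)\}$ for these two values of $i$. Define

$$
y(v)=Y_{(p)}+(Y_{(p)}-Y_{(2p)})\log_2(p/v),\qquad p/2\le v\le p .
$$

Then $y(v)=\mu+\gamma\{\log(k/v)+O(b/k)\}$. Hence $|M(y(v))-v|\le C_3b$, where $C_3$ does not depend on $C_2$ once $C_2\ge100$.

Let $q=\lceil C_4b^2\rceil$ and $I=\lfloor p/(2q)\rfloor$. Let $\xi_i$ count the $Y$'s in the interval $(y(p-(i-1)q),\,y(p-iq)]$. On $\mathcal P_n(k,b)$,

$$
|\xi_i-q|\le2C_3b,\qquad i=1,\dots,I. \tag{A.4}
$$

Choose $C_4$ so that $2C_3b\le q/4$ and $(4C_3b+1)(3q/4)^{-1/2}\le e^{-1}$ for all $b\ge1$. Then choose $C_2$ so that $p\ge10q$.

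Represent the $Y$'s as a nonincreasing function of i.i.d. uniform variables, and condition on all but the $p-1$ smallest uniform order statistics. This fixes the function $y(\cdot)$. The remaining $p-1$ points are distributed as an ordered i.i.d. sample, and only they can give values above $Y_{(p)}$. So the $\xi_i$ are conditionally multinomial counts.

Given also $\xi_1,\dots,\xi_{i-1}$ satisfying (A.4), the count $\xi_i$ is binomial with $p'\ge3p/8-1\ge5q/2$ trials. Whatever the success probability, Stirling's formula bounds its mass at $l$ by

$$
\{p'/(2\pi l(p'-l))\}^{1/2}\le l^{-1/2},\qquad 1\le l\le p'/2 .
$$

There are at most $4C_3b+1$ values allowed by (A.4), all in $[3q/4,5q/4]$. Each requirement in (A.4) therefore has conditional probability at most $e^{-1}$. So (A.4) has probability at most $e^{-I}\le Ce^{-ck/b^2}$. ∎

The two lemmas, with $a=\sqrt\lambda$, give the upper bound of Theorem 3 for integers $k\ge4\sqrt\lambda$. The remaining values of $k$ are covered by enlarging $C$. ∎

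## Appendix B. Proof of Theorem 1

We start with two lemmas. The first is a maximal form of the standard consistency argument.

**Lemma B.1.** *Assume (2.2), and fix $x\in[0,\infty)^d$ and $\varepsilon>0$. There are $s_0\in(0,1)$ and $c,C>0$ such that, for all $m,k_0\ge1$,*

$$
P\big(|\hat\ell_{k,n}(x)-\ell(x)|>\varepsilon\text{ for some }m\le n\le2m,\ k_0\le k\le s_0n\big)\le Ce^{-ck_0}.
$$

*Proof.* We may assume $x\neq0$. For $x'\ne0$, let $J_n(s,x')$ count the $i\le n$ with $Z_i^{(j)}>u_j(1/(sx'_j))$ for some $j$. This count is nondecreasing in $s$, and is binomial with success probability $\sim s\ell(x')$ as $s\downarrow0$.

Fix $\zeta>0$ and put $s_l=(1+\zeta)^lk_0/(2m)$, $l\ge0$. For $s_l$ below a small constant, the maximal form of Bernstein's inequality gives

$$
P\Big(\max_{n\le2m}|J_n(s_l,x')-EJ_n(s_l,x')|>\zeta ms_l\Big)\le2e^{-cms_l}.
$$

Sum over $l$ and interpolate by monotonicity. For any $\eta>0$, taking $\zeta$ and $s_0$ small, we obtain

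$$
|J_n(k/n,x')/k-\ell(x')|\le\eta
$$

for all $(k,n)$ in the stated range, outside an event of probability $Ce^{-ck_0}$.

Apply this to $x'=(1\pm\theta)x$, and to $x'=(1\pm\theta)x_j\mathbf e_j$ for $x_j>0$, with $\eta<\theta\min\{x_j:x_j>0\}$. Then

$$
J_n(k/n,(1-\theta)x_j\mathbf e_j)<kx_j<J_n(k/n,(1+\theta)x_j\mathbf e_j).
$$

An observation counted on the left has $r_i^{(j)}<kx_j$, and one not counted on the right has $r_i^{(j)}>kx_j$. Hence $k\hat\ell_{k,n}(x)$ lies between the two counts $J_n(k/n,(1\pm\theta)x)$. Take $\theta$ small. ∎

For a univariate sample, define

$$
\Phi(y)=\tfrac12\sum_{i\le n}\phi(Y_i-y)1(Y_i>y),\qquad \Phi_k=\tfrac12\sum_{i\le k}\phi(Y_{(i)}-Y_{(k+1)}).
$$

Without ties, $\Phi_k=\Phi(Y_{(k+1)})$. Expanding $\phi$ shows that

$$
T_k=\big(\Phi_k-k(H_k-1)^2\big)/H_k^2 . \tag{B.1}
$$

The next lemma is a quantitative version of the Gaussian limit for the residual coefficient of variation studied by del Castillo et al. (2014).

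**Lemma B.2.** *Let the $Y_i$ be standard exponential, and let $1\le K<n$. On an enlarged probability space there is a standard Brownian motion $W$ such that*

$$
E\max_{k\le K}k(H_k-1)^2+E\sup_{y\ge Y_{(K+1)}}|\Phi(y)-W(M(y))|\le CK^{1/8}.
$$

*Proof.* By Rényi's representation, $\xi_l=S_l-S_{l-1}$ are i.i.d. standard exponential. So $D_k=k(H_k-1)$ is a centered random walk. Since $E(D_k^2/k)^8\le C$, the first expectation is at most $CK^{1/8}$.

By (A.2),
$$
\sum_{i\le k}(Y_{(i)}-Y_{(k+1)})^2=kH_k^2+\sum_{l<k}\frac l{l+1}H_l^2 .
$$
Substituting $H_l=1+D_l/l$ gives

$$
\Phi_k=\sum_{l<k}\frac{D_l}{l+1}-D_k+\frac12\Big[\sum_{l<k}\frac{D_l^2}{l(l+1)}+\frac{D_k^2}k-\sum_{l\le k}\frac1l\Big].
$$

The maximum of the absolute value of the bracket over $k\le K$ has mean $O(K^{1/8})$.

The theorem of Komlós, Major and Tusnády (1975, 1976) supplies a Brownian motion $\widetilde W$ with $E\max_{l\le K}|D_l-\widetilde W(l)|\le C\log(2K)$. Put

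$$
W(t)=\int_0^t\frac{\widetilde W(s)}s\,ds-\widetilde W(t)=\int_0^t\big(\log(t/s)-1\big)\,d\widetilde W(s).
$$

Its covariance is $\min(t,t')$, so $W$ is a Brownian motion; this is a classical transformation (Jeulin and Yor (1979)). Moreover,
$$
E\int_0^1\frac{|\widetilde W(s)|}s\,ds<\infty,\qquad E\int_l^{l+1}\Big|\frac{\widetilde W(s)}s-\frac{\widetilde W(l)}{l+1}\Big|\,ds\le \frac Cl .
$$
It follows that $E\max_{k\le K}|\Phi_k-W(k)|\le CK^{1/8}$.

Finally, for $Y_{(k+1)}\le y<Y_{(k)}$ we have $M(y)=k$ and

$$
|\Phi(y)-\Phi_k|\le\xi_k(H_k+2)+\xi_k^2/2\le2\big(1+\max_{l\le K}\xi_l\big)^2 .
$$

The right side has mean $O(\log^2(2K))$. For $y\ge Y_{(1)}$, both $\Phi(y)$ and $W(M(y))$ vanish. ∎

We note a consequence for standard exponential $Y_i$. Outside an event of probability $O(n^{-3/40})$ we have $\max_{k<n}k(H_k-1)^2\le n^{1/5}$. Use (B.1) for $k\ge n^{2/9}$ and (A.1) for smaller $k$. For large $n$, outside the same event,

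$$
\max_{k\le K}|T_k|\le2\max_{k\le K}|\Phi_k|+n^{4/9}\qquad\text{for all }K<n. \tag{B.2}
$$

**Step 1: the bound (4.2).** We may assume $\lambda_n\ge1$. By monotonicity and the continuity of $\ell$, it is enough to treat a single $x$. Theorem 3, applied to a margin attaining $\lambda_n$, gives $P(N_n>s_0n)\le Ce^{-cn/\lambda_n}$. On the complementary event, Theorem 3 gives $N_n\ge\lambda_n^{1/4}$. Now apply Lemma B.1 with $m=n$ and $k_0=\lambda_n^{1/4}$.

**Step 2: if $\lambda_nL_n/n\to0$, then $N_n/n\to0$ a.s.** Fix a margin and $\varepsilon>0$. Since $N(\lambda)$ is nondecreasing in $\lambda$, it suffices to find $\delta>0$ such that, a.s., $N(\delta n/L_n)\le\varepsilon n+1$ for large $n$.

Let $\bar F(y)=P(Y_1>y)$ and

$$
\Delta(n',n)=\sup_y|M_n(y)-M_{n'}(y)-(n-n')\bar F(y)| .
$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) states that $P(\Delta(0,h)>t)\le2e^{-2t^2/h}$. Hence $E\exp\{\Delta(0,h)^2/h\}\le3$. As $\Delta(n',n)$ is a submartingale in $n$, Doob's inequality gives

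$$
P\Big(\max_{n'\le n\le n'+h}\Delta(n',n)>t\Big)\le3e^{-t^2/h}.
$$

Take $m=2^i$, $L=L_m$ and $h=\lceil m/L^3\rceil$. Consider the grid $n'=m,m+h,\dots$ in $[m,2m]$, which has $O(L^3)$ points. Since $\sum_iL^3e^{-2L}<\infty$, the following holds a.s. for large $i$. For each $n\in[m,2m]$, with $n'$ the last grid point not exceeding $n$,

$$
\Delta(n',n)\le\sqrt{2hL},\qquad\Delta(0,n)\le\sqrt{4mL}.
$$

Consequently,

$$
\sup_y\Big|M_{n'}(y)-\frac{n'}nM_n(y)\Big|\le\Delta(n',n)+\frac hm\Delta(0,n)=O(\sqrt m/L).
$$

Put $k=\lceil\varepsilon m\rceil$ and $a=\sqrt{2\delta m/L}$, so that the last bound is $o(a)$. If $N(\delta n/L_n)>k$ for some $n\in[m,2m]$, then $\mathcal P_n(k,C_1a)$ occurs by Lemma A.1. Hence $\mathcal P_{n'}(k/2,2C_1a)$ occurs at some grid point. By Lemma A.2, this has probability at most $CL^3e^{-c\varepsilon L/\delta}$. For small $\delta$ the bound is summable in $i$, and the Borel–Cantelli lemma applies.

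**Step 3: proof of (ii).** Lemma B.1 with $m=2^i$ and $k_0=2L_m/c$ shows that, a.s. for large $n$,
$$
|\hat\ell_{k,n}(x)-\ell(x)|\le\varepsilon\qquad\text{whenever }2L_n/c\le k\le s_0n .
$$
In view of Step 2, it remains to prove that $N_n/L_n\to\infty$ a.s. If $\lambda_n/L_n^4\to\infty$, this follows from Theorem 3.

Assume now (2.1) and (4.4). Fix a margin, and write its observations as $u(\exp Y_i^0)$ with $Y_i^0$ i.i.d. standard exponential. Fix an integer $\kappa\ge2$. Since $(1-1/\kappa)^\kappa<e^{-1}$, we can choose $0<x_0<x_1<x_2<1$ with

$$
\theta=(1-x_0/\kappa)^\kappa<e^{-1}.
$$

Choose also an integer $q$ with $q^{-1/2}\le(x_1-x_0)/\kappa$.

Let $l$ be a large integer and $l/2\le k\le\kappa l$. The vector $e=(Y^0_{(i)}-Y^0_{(k+1)})_{i\le k}$ is an ordered standard exponential sample. So $e/\|e\|_1$ is an ordered uniform point of the simplex.

The coordinates of this point beyond the $q$ largest have Euclidean norm at most $q^{-1/2}$. Hence $k\|e\|_2/\|e\|_1\ge x_1l$ forces its $q$ largest coordinates to have sum at least $x_0l/k$. The sum of $q$ specified coordinates of a uniform point is distributed as the $q$th smallest of $k-1$ uniform variables. It therefore exceeds $s$ with probability at most $k^q(1-s)_+^{k-q}$. Since $(1-x_0l/k)_+^k$ is nondecreasing in $k$,

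$$
P\big(k\|e\|_2/\|e\|_1\ge x_1l\big)\le k^{2q}(1-x_0l/k)_+^{k-q}\le Cl^{2q}\theta^l .
$$

Also, with $\eta=\exp(-5)$, Chernoff's bound gives $P(\|e\|_1\le\eta k)\le\exp(-4k)\le\exp(-2l)$.

Let $\mathcal B_{n,l}$ be the event that one of these two inequalities holds for some $k\in[l/2,\kappa l]$. We bound its occurrence over a range of $n$ by the first-occurrence device of Barndorff-Nielsen (1961). If $\mathcal B_{n,l}$ occurs and $\mathcal B_{n-1,l}$ does not, then $Y_n^0$ is among the $\kappa l+1$ largest of the first $n$ values. This event has probability $(\kappa l+1)/n$ and is independent of the order statistics. The sum of $1/n$ over $L_n\le l$ is at most $\exp(l)+1$. Therefore

$$
P\Big(\bigcup_{n:\ l-1<L_n\le l}\mathcal B_{n,l}\Big)\le Cl\exp(l)\,\big(l^{2q+1}\theta^l+l\exp(-2l)\big),
$$

which is summable in $l$. So, a.s. for large $n$, the event $\mathcal B_{n,l}$ fails at $l=\lceil L_n\rceil$.

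Let $f=(\alpha(Y_{(i)}-Y_{(k+1)}))_{i\le k}$. We have $Y^0_{(\kappa l+1)}\to\infty$ a.s. For any $\zeta>0$, Potter's bounds thus give $|f_i-e_i|\le\zeta(1+e_i)$ for all $i\le k\le\kappa l$ and large $n$. Off $\mathcal B_{n,l}$, for $k\ge l/2$, we have $k\le\|e\|_1/\eta$ and hence $\sqrt k\le\|e\|_2/\eta$. For small $\zeta$ it follows that

$$
k\frac{\|f\|_2}{\|f\|_1}\le\frac{1+\zeta+\zeta/\eta}{1-\zeta-\zeta/\eta}\,x_1l\le x_2l,\qquad l/2\le k\le\kappa l .
$$

Now $T_k=\frac12(k\|f\|_2/\|f\|_1)^2-k$. Together with (A.1), this gives

$$
\max_{k\le\kappa l}|T_k|\le\max\{x_2^2l^2/2,\ l^2/8,\ \kappa l/2\}.
$$

By (4.4), $\sqrt{\lambda_n}\ge(1-o(1))l^2/2$. Hence $N_n^{(j)}>\kappa L_n$ for large $n$. Since $\kappa$ and $j$ were arbitrary, (ii) follows.

**Step 4: necessity of (4.3).** If $\lambda_n$ is bounded along a subsequence, then $N_n$ is tight along it by Theorem 3. As $\hat\ell_{N_n,n}(x\mathbf e_1)\in N_n^{-1}\mathbb Z$, it cannot converge in probability to $x$ when $x$ is irrational.

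Suppose instead that $\lambda_n\ge\delta n$ along a subsequence. Take independent standard Pareto coordinates, so that $\ell(\mathbf e_1+\mathbf e_2)=2$. By the bivariate Glivenko–Cantelli theorem, for each $\varepsilon>0$,

$$
\max_{\varepsilon n\le k\le n}\big|\hat\ell_{k,n}(\mathbf e_1+\mathbf e_2)-(2-k/n)\big|\to0\quad\text{a.s.} \tag{B.3}
$$

By Lemma B.2 and (B.2), along the subsequence,

$$
P(N_n>n/2)\ge P\Big(\sup_{t\le1/2}|W(t)|\le\sqrt\delta/4\Big)^d-o(1).
$$

The right side is bounded away from zero, so (B.3) rules out consistency. This completes the proof of (i).

**Step 5: proof of (iii) when $\lambda_n\ge\delta n/L_n$ for large $n$.** Keep independent standard Pareto coordinates. We use a blocking argument of the kind used for the law of the iterated logarithm of Chung (1948). Put

$$
n_i=\lceil\exp(i^{3/2})\rceil,\quad a_i=\sqrt{\delta n_i/L_{n_i}},\quad \varepsilon=\min\Big\{\frac12,\frac\delta{16\pi^2d}\Big\},\quad K_i=\lfloor\varepsilon n_i\rfloor .
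$$

In each coordinate, at sample size $n_i$, write $\Phi=\Phi'+\Phi''$. Here $\Phi'$ comes from the block of indices $(n_{i-1},n_i]$, and $\Phi''$ from the earlier observations. Let $\mathcal E_i$ be the event that, in every coordinate, $|\Phi'(y)|\le a_i/4$ for all $y$ at or above the $(K_i+1)$st largest logarithm in the block.

Recall that $P(\sup_{t\le K}|W(t)|\le r)\ge\frac8{3\pi}\exp\{-\pi^2K/(8r^2)\}$. Taking $r=a_i/8$ and using Lemma B.2, we get for large $i$

$$
P(\mathcal E_i)\ge\Big(\frac8{3\pi}e^{-L_{n_i}/(2d)}-\frac{CK_i^{1/8}}{a_i}\Big)^d\ge c\,i^{-3/4}.
$$

The events $\mathcal E_i$ are independent, so infinitely many of them occur a.s.

By Lemma B.2, the supremum of $|\Phi''(y)|$ over $y$ at or above the smallest earlier logarithm has mean $O(\sqrt{n_{i-1}})$. Since $\sum_i\sqrt{n_{i-1}}/a_i<\infty$, this supremum is at most $a_i/8$ for large $i$, a.s. The smallest earlier logarithm tends to $0$, whereas $Y_{(K_i+1)}\to\log(1/\varepsilon)>0$. Moreover, $Y_{(K_i+1)}$ is at least the $(K_i+1)$st largest logarithm in the block.

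Thus, a.s. for large $i$, on $\mathcal E_i$ we have $\max_{k\le K_i}|\Phi_k|\le3a_i/8$. The exceptional probabilities in (B.2) are summable along $n_i$. So, for infinitely many $i$ and in every coordinate,

$$
\max_{k\le K_i}|T_k|\le3a_i/4+n_i^{4/9}<a_i .
$$

Hence $N_n>\varepsilon n$ infinitely often, and (B.3) rules out convergence.

**Step 6: proof of (iii) when $\limsup\lambda_n/L_n^4<1/4$.** Choose $0<x<x_1<1$ with $\sqrt{\lambda_n}\le x^2L_n^2/2$ for large $n$. Then choose $\kappa$ large and $\eta\in(0,1)$ small, so that

$$
\beta=(1+\eta)\big(-\kappa\log(1-x_1/\kappa)+\eta\log2\big)<1 .
$$

Put $n_i=\lceil\exp(i^{1+\eta})\rceil$, $l_i=L_{n_i}$, $K_i=\lceil\kappa l_i\rceil$ and $p_i=\lceil\eta l_i\rceil$. For some $j$, the series $\sum i^{-\beta}$ diverges over $\mathcal I=\{i:\lambda_{n_i}^{(j)}=\lambda_{n_i}\}$. Relabel the coordinates so that $j=1$.

Let $Z=R\Theta$, where $R$ is standard Pareto and $\Theta$ is independent of $R$, taking the values $(1,\dots,1)$ and $\mathbf e_1$ with probability $1/2$ each. This law satisfies (2.1), and $\ell(\mathbf e_1+\mathbf e_2)=3/2$.

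Let $\mathcal E_i$ be the event that both of the following hold in the block $(n_{i-1},n_i]$:

- the statistic $T_{K_i}$ computed from the $R$'s is at least $x^2l_i^2/2$;
- the $p_i$ largest $R$'s all have $\Theta=(1,\dots,1)$.

A given coordinate of a uniform point of the simplex with $K_i$ coordinates exceeds $x_1/\kappa$ with probability $(1-x_1/\kappa)^{K_i-1}$. When this happens to the normalized log-excesses, $T_{K_i}\ge x_1^2l_i^2/2-K_i$. So, for large $i$,

$$
P(\mathcal E_i)\ge(1-x_1/\kappa)^{K_i-1}2^{-p_i}\ge c\,i^{-\beta}.
$$

By independence, $\mathcal E_i$ occurs for infinitely many $i\in\mathcal I$, a.s. Since $\sum_i(K_i+1)n_{i-1}/n_i<\infty$, the $K_i+1$ largest of $R_1,\dots,R_{n_i}$ eventually all belong to the $i$th block.

Thus, for infinitely many $i$, we have $N_{n_i}\le K_i$, and the $p_i$ largest observations in coordinates 1 and 2 are the same observations in the same order. With $s=\eta/(2\kappa)$ we have $sN_{n_i}\le p_i$. Therefore

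$$
\hat\ell_{N_{n_i},n_i}(s\mathbf e_1+s\mathbf e_2)\le s<3s/2=\ell(s\mathbf e_1+s\mathbf e_2)
$$

for infinitely many $i$. This completes the proof of Theorem 1. ∎

## Appendix C. Proof of Theorem 4

Write $m=m_n$. Let $V_i^{(j)}=1-F_j(Z_i^{(j)})$, which are uniform, and let $y_i=(y_{ij})_{j\le d}$ with $y_{ij}=m/(nV_i^{(j)})$. Define

$$
\Psi_n^{(j)}(t)=m^{-1/2}\sum_{i\le n}\psi(ty_{ij}),\qquad 
w_n(x)=m^{-1/2}\sum_{i\le n}\big(1(y_i\in A_x)-P(y_i\in A_x)\big).
$$

Fix an integer $K$. All estimates below are uniform for arguments bounded by $K$, and we put $T_0=\Phi_0=0$.

**Step 1: the Gaussian limit.** Fix $j$, and use the superscript $0$ for quantities computed from the standard exponential sample $Y_i^0=-\log V_i^{(j)}$. Then
$$
\Psi_n^{(j)}(t)=m^{-1/2}\Phi^0\big(\log(n/(mt))\big),\qquad m^{-1}M^0\big(\log(n/(mt))\big)=t+o_P(1).
$$
By Lemma B.2, with $2Km$ in place of $K$, both $\Psi_n^{(j)}(t)$ and $m^{-1/2}\Phi^0_{\lfloor mt\rfloor}$ equal $m^{-1/2}W(mt)+o_P(1)$. In particular, $\Psi_n^{(j)}$ converges weakly to a Brownian motion in the uniform topology.

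The tail empirical process $w_n$ converges weakly, in the same topology, to the continuous process $x\mapsto\mathbb W(A_x)$; see Einmahl (1997) and Section 7 of Einmahl et al. (2012).

For joint convergence, let $f$ be any of the functions $1_{A_x}(y)$ or $\psi(ty_j)$. Each vanishes near the origin, is $\nu_*$-a.e. continuous, and has $(n/m)Ef(y_1)^4$ bounded. Also $E\psi(ty_{1j})=0$ for large $n$, because $\int_0^\infty\phi(x)e^{-x}dx=0$. Since $(n/m)P(y_1\in\cdot)\to\nu_*$ vaguely, the covariances converge to $\int ff'\,d\nu_*$. Lyapunov's theorem gives convergence of the joint finite-dimensional distributions. Hence

$$
(w_n,\Psi_n^{(1)},\dots,\Psi_n^{(d)})\Rightarrow(\mathbb W(A_\cdot),W_1,\dots,W_d). \tag{C.1}
$$

**Step 2: the drift.** Fix $j$, drop it from the notation, and put $r=|\rho|$. Take logarithms in (2.3) and apply Theorem B.2.2 of de Haan and Ferreira (2006). This gives

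$$
\alpha\log u(z)=\text{const}+\log z+g(z),\qquad g(z)\sim\alpha G(z)/\rho .
$$

The statistic $T_k$ is invariant under increasing affine maps of the logarithms. So we may take $Y_{(i)}=Y_{(i)}^0+g_i$, where $g_i=g(1/V_{(i)})$ and $V_{(1)}\le V_{(2)}\le\cdots$.

Let $\epsilon_n=g(n/m)$, which tends to 0. We have $\max_{i\le Km+1}|nV_{(i)}-i|=o_P(m)$. Regular variation with a negative exponent is uniform on half-lines $[a,\infty)$, $a>0$. Therefore

$$
g_i=\epsilon_n\{(i/m)^r+o_P(1)\},\qquad i\le Km+1 .
$$

With $e_{ik}=Y^0_{(i)}-Y^0_{(k+1)}$ and $\delta_{ik}=g_i-g_{k+1}$,

$$
\Phi_k-\Phi_k^0=\sum_{i\le k}\big\{(e_{ik}-2)\delta_{ik}+\delta_{ik}^2/2\big\}.
$$

By (A.3) with $\gamma=1$, we have $\sum_{i\le k}|e_{ik}-\log(k/i)|=O_P(\sqrt m\log m)$. Also $\sum_{i\le k}|e_{ik}-2|=O_P(m)$. Since

$$
\int_0^1(-\log s-2)(s^r-1)\,ds=\frac{r^2}{(1+r)^2},
$$

a Riemann sum approximation yields

$$
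\Phi_k-\Phi_k^0=m\epsilon_n\Big\{\frac{r^2}{(1+r)^2}(k/m)^{1+r}+o_P(1)\Big\}.
$$

Next, $H_k=H_k^0+O_P(|\epsilon_n|)$. By Lemma B.2, $k(H_k-1)^2=O_P(m^{1/8}+m\epsilon_n^2)$, and $H_k=1+o_P(1)$ uniformly for $m^{1/6}\le k\le Km$. Use (B.1) in this range and (A.1) for $k<m^{1/6}$. We obtain

$$
T_{\lfloor mt\rfloor}=\sqrt m\,\Psi_n(t)+\frac{\alpha\rho}{(1-\rho)^2}\,mG(n/m)\,t^{1-\rho}+o_P\big(\sqrt m+m|G(n/m)|\big).
$$

By (5.1), the processes $T^{(j)}_{\lfloor mt\rfloor}/\sqrt{\lambda_n^{(j)}}$ therefore converge, jointly with (C.1), to $\sigma_jW_j(t)+\beta_jt^{1-\rho_j}$.

If $(\sigma_j,\beta_j)\ne(0,0)$, this limit reaches $\pm1$ at a finite positive time and leaves $[-1,1]$ immediately afterwards. For $\sigma_j>0$ this follows from the strong Markov property and the local law of the iterated logarithm. For $\sigma_j=0$ it follows from monotonicity. So the first passage time is a.s. a continuous functional at the limit, and $N_n/m\Rightarrow\tau\in(0,\infty)$ jointly with (C.1).

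**Step 3: the estimator.** We linearize as in Einmahl et al. (2012). Let $q_j(t)=(n/m)V^{(j)}_{(\lceil mt\rceil)}$, with $q_j(0)=0$, and $q(x)=(q_j(x_j))_{j\le d}$. Then
$$
q(x)=x+o_P(1),\qquad \hat\ell_{m,n}(x)=m^{-1}\#\{i:y_i\in A_{q(x)}\}.
$$
The bias assumption and the asymptotic equicontinuity of $w_n$ give

$$
\sqrt m\,(\hat\ell_{m,n}(x)-\ell(x))=w_n(x)+\sqrt m\,(\ell(q(x))-\ell(x))+o_P(1).
$$

At $x=t\mathbf e_j$ the left side is $O(m^{-1/2})$. Hence $\sqrt m(q_j(t)-t)=-w_n(t\mathbf e_j)+o_P(1)$.

Apply the mean value theorem to $\ell(q(x))-\ell(x)$. Where $x_j\ge\delta$, use the uniform continuity of $\partial_j\ell$ on compact subsets of $\{x_j>0\}$. Where $x_j<\delta$, use $0\le\partial_j\ell\le1$ and the fact that $\sup_{t\le\delta}|w_n(t\mathbf e_j)|$ is small in probability for small $\delta$. Letting $\delta\downarrow0$, we find

$$
B_n(x):=\sqrt m\,(\hat\ell_{m,n}(x)-\ell(x))=w_n(x)-\sum_{j:\,x_j>0}\partial_j\ell(x)\,w_n(x_j\mathbf e_j)+o_P(1).
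$$

Hence $(B_n,N_n/m)\Rightarrow(B,\tau)$. By the definition of $\hat\ell_{k,n}$ and the homogeneity of $\ell$,

$$
\sqrt{N_n}\,(\hat\ell_{N_n,n}(x)-\ell(x))=(N_n/m)^{-1/2}B_n(xN_n/m).
$$

Since $B$ is continuous and $0<\tau<\infty$, the continuous mapping theorem completes the proof. ∎
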